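\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\phi}{\varphi}
\newcommand{\dt}{\partial_t}
\newcommand{\dtt}{\partial_{tt}}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\CY}{\mathcal Y}
\newcommand{\CP}{\mathcal P}
\newcommand{\CZ}{\mathcal Z}
\newcommand{\CS}{\mathcal S}
\newcommand{\CJ}{\mathcal J}
\newcommand{\Uad}{\mathcal U_{\rm ad}}
\newcommand{\UR}{\mathcal U_R}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1.}\quad}

\title{\bf A short proof of the optimality conditions for viscous Cahn--Hilliard systems with hyperbolic relaxation of the chemical potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

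\begin{document}
\maketitle

\begin{abstract}\noindent
Colli and Sprekels derived first-order necessary optimality conditions for a three-dimensional viscous Cahn--Hilliard system with an inertial term in the chemical potential. Their theorem covers potentials of regular or logarithmic type and sufficiently smooth, strictly separated initial data. We give a simpler proof under the same hypotheses, starting from the same known well-posedness result for the state system. Solving the wave equation explicitly leaves a heat equation with a bounded memory term. One contraction argument for this equation yields the solvability of the linearized and adjoint systems, as well as the Lipschitz continuity and Fr\'echet differentiability of the control-to-state operator. We also treat the limit of vanishing relaxation, where the adjoint states turn out to converge for logarithmic potentials too.
\end{abstract}

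\section{Introduction}

Fix a time $T>0$ and a smooth, bounded, connected domain $\Omega\subset\mathbb R^3$ with outer normal derivative $\dn$. Put $Q:=\Omega\times(0,T)$ and $\Sigma:=\partial\Omega\times(0,T)$. For $\alpha\in(0,1]$, Colli and Sprekels \cite{CS} considered the following problem.

\medskip\noindent
{\bf (CP$_\alpha$)} Minimize
\begin{equation}\label{cost}
\CJ(\phi,u):=\frac{b_1}2\iint_Q|\phi-\phi_Q|^2+\frac{b_2}2\int_\Omega|\phi(T)-\phi_\Omega|^2+\frac{b_3}2\iint_Q|u|^2+\kappa G(u)
\end{equation}
over $\Uad:=\{u\in L^\infty(Q):\underline u\le u\le\overline u\text{ a.e. in }Q\}$, where $\phi$ is determined by
\begin{align}
&\alpha\dtt\mu+\dt\phi-\Delta\mu=0&&\text{in }Q,\label{ss1}\\
&\tau\dt\phi-\Delta\phi+f'(\phi)=\mu+w&&\text{in }Q,\label{ss2}\\
&\gamma\dt w+w=u&&\text{in }Q,\label{ss3}\\
&\dn\mu=\dn\phi=0&&\text{on }\Sigma,\label{ss4}\\
&\mu(0)=\mu_0,\quad\dt\mu(0)=\nu_0,\quad\phi(0)=\phi_0,\quad w(0)=w_0&&\text{in }\Omega.\label{ss5}
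\end{align}

Here $\phi$ is the order parameter of a binary mixture, $\mu$ is its chemical potential, and the control $u$ acts through the forcing $w$. The convex term $G$, for instance the norm of $L^1(Q)$, favors sparse controls. The model cases for the double-well potential $f$ are
\[
f_{\rm reg}(s)=\tfrac14(s^2-1)^2,\qquad f_{\log}(s)=(1+s)\ln(1+s)+(1-s)\ln(1-s)-cs^2\quad(c>1),
\]
on $\mathbb R$ and $(-1,1)$, respectively. As in \cite{CS}, the double obstacle potential is excluded.

The case $\alpha=0$ is the viscous Cahn--Hilliard system, whose control was analyzed in \cite{CST} by means of the implicit function theorem. For $\alpha>0$, well-posedness of \eqref{ss1}--\eqref{ss5} was established in \cite{CSstate}. The main result of \cite{CS} is that the control-to-state operator is Fr\'echet differentiable and that locally optimal controls satisfy a variational inequality involving a unique adjoint state \cite[Thms.~3.1, 3.2, 4.3, 4.5]{CS}. Its proof uses two Faedo--Galerkin schemes with separate chains of estimates, a stability theorem from \cite{CSstate}, and a further energy estimate for the Taylor remainder. Colli, Rocca and Sprekels \cite{CRS1} extended this approach to a tumor growth model.

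We prove the same result under the same assumptions, listed below as (A1)--(A8); see Theorems \ref{lin}, \ref{frechet}, \ref{adj} and \ref{main}. The point is that increments of $\mu$ depend on increments of $\phi$ through a \emph{bounded} Volterra operator $K$. As a consequence, the difference of two states, the linearized state, the Taylor remainder, and the time-reversed adjoint state all solve an equation of the form
\begin{equation}\label{model}
\tau\dt y-\Delta y+ay+Ky=g,\qquad a\in L^\infty(Q).
\end{equation}
We solve \eqref{model} once, by the contraction principle. The main result then needs no approximation scheme and no energy estimate for a coupled system. Apart from textbook facts, our only input is the well-posedness theorem for the state system, which \cite{CS} also takes from \cite{CSstate}.

The tools are classical. Cosine families and Volterra perturbations are treated in \cite{Pruss}, the weighted norm in Lemma~\ref{key} is Bielecki's, and the passage from derivatives to optimality conditions follows the usual pattern \cite{Tr}. Phase field systems with memory have long been studied, see \cite{AB,GGP}, and the time primitive of the chemical potential already occurs in the estimates of \cite{CSstate,CS}. Our contribution is the reduction of the control analysis to \eqref{model}.

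Section 2 recalls the facts about the state system. Section 3 solves \eqref{model} and proves differentiability, and Section 4 completes the proof of the main result. Section 5 is a supplement on the limit $\alpha\searrow0$. It recovers the asymptotic results of \cite{CS} and shows that the hypothesis $f_1,f_2\in C^3(\mathbb R)$ of \cite[Thm.~5.4]{CS}, which rules out $f_{\log}$, can be dropped.

We write $H:=L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and
\[
V:=H^1(\Omega),\qquad W:=\{v\in H^2(\Omega):\dn v=0\}.
\]
The operator $A:=-\Delta$ with domain $W$ is self-adjoint and nonnegative, and $H$ has an orthonormal basis of its eigenfunctions. We use the equivalent norm $\|v\|_W:=\|(1+A)v\|$ and the embeddings $V\subset L^4(\Omega)$ and $W\subset C^0(\overline\Omega)$. Our solution spaces are
\begin{align*}
\CY&:=H^1(0,T;H)\cap L^2(0,T;W)\ \subset\ C^0([0,T];V),\\
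\CY^1&:=\{y\in\CY:\dt y\in\CY\},\qquad \CP:=C^2([0,T];H)\cap C^1([0,T];W).
\end{align*}
Finally, $(1*y)(t):=\int_0^ty(s)\,ds$ and $\check y(t):=y(T-t)$. In Sections 3 and 4, constants $C$ may depend on $\alpha$, the data and the radius $R$ below, but not on the individual controls.

\section{Assumptions and known properties of the state system}

The hypotheses on the state system are those of \cite{CS}.
\begin{description}
\item[(A1)] $\tau>0$ and $\gamma>0$.
\item[(A2)] $f=f_1+f_2$. The function $f_1:\mathbb R\to[0,+\infty]$ is convex, lower semicontinuous and vanishes at $0$, while $f_2\in C^1(\mathbb R)$ has a Lipschitz derivative.
\item[(A3)] $D(\partial f_1)=(r_-,r_+)$ with $-\infty\le r_-<0<r_+\le+\infty$. On this interval $f_1$ and $f_2$ are of class $C^3$, and $f_1'(s)\to\pm\infty$ as $s\to r_\pm$.
\item[(A4)] $\mu_0,\phi_0\in W$, $\nu_0\in V$, $w_0\in L^\infty(\Omega)$, and $\phi_0(\overline\Omega)\subset(r_-,r_+)$.
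\item[(A5)] $\Uad$ lies in the open ball $\UR$ of $L^\infty(Q)$ with center $0$ and radius $R$.
\end{description}

For $u\in\UR$, equation \eqref{ss3} determines $w$ and bounds $w$ and $\dt w$ in $L^\infty(Q)$. Theorems 2.2 and 2.4 of \cite{CSstate}, applied with this forcing, give the following.

\begin{theorem}[\cite{CSstate}]\label{state}
Assume {\rm(A1)--(A5)}. For $\alpha\in(0,1]$ and $u\in\UR$, the system \eqref{ss1}--\eqref{ss5} has a unique solution $\CS^\alpha(u):=(\mu,\phi,w)$ with $w,\dt w\in L^\infty(Q)$ and
\begin{align*}
\mu&\in W^{2,\infty}(0,T;H)\cap W^{1,\infty}(0,T;V)\cap L^\infty(0,T;W),\\
\phi&\in W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W).
\end{align*}
With a constant $C_1$ independent of $\alpha$ and $u$, one has $\|\mu\|_{L^\infty(0,T;W)}\le C_1\alpha^{-1/2}$ and
\begin{align}
&\alpha\|\mu\|_{W^{2,\infty}(0,T;V^*)}+\alpha^{1/2}\|\mu\|_{W^{1,\infty}(0,T;H)}+\|\mu\|_{L^\infty(0,T;V)}\nonumber\\
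&\quad+\|\phi\|_{W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W)}+\|f_1'(\phi)\|_{L^\infty(0,T;H)}\le C_1.\label{bound}
\end{align}
\end{theorem}

We write $\CS_2^\alpha(u):=\phi$. The separation of $\phi$ from $r_\pm$ is also known \cite[Thm.~2.5]{CSstate}. We include the standard argument, since it will be used again for $\alpha=0$.

\begin{lemma}\label{sep}
Assume {\rm(A1)--(A4)}. Let $\phi\in\CY\cap C^0(\overline Q)$ take values in $(r_-,r_+)$ almost everywhere and satisfy
\[
\tau\dt\phi+A\phi+f'(\phi)=g,\qquad\phi(0)=\phi_0,\qquad|\phi|,|g|\le M.
\]
Then $\phi(\overline Q)$ lies in a compact subinterval of $(r_-,r_+)$ that depends only on $M$, $f$ and $\phi_0$.
\end{lemma}

\begin{proof}
If $r_+=+\infty$, then $M$ serves as an upper bound. Otherwise $f'(s)\to+\infty$ as $s\nearrow r_+$, so there is $\rho\in[\max\phi_0,r_+)$ with $f'\ge M$ on $[\rho,r_+)$. Testing by $(\phi-\rho)^+$ gives $\frac d{dt}\|(\phi-\rho)^+\|^2\le0$, whence $\phi\le\rho$. The lower bound is symmetric.
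\end{proof}

Taking $g=\mu+w$, we obtain for each $\alpha\in(0,1]$ a compact interval $I_\alpha\subset(r_-,r_+)$ such that
\begin{equation}\label{separ}
\CS_2^\alpha(u)(\overline Q)\subset I_\alpha\quad\text{for all }u\in\UR.
\end{equation}
By (A3), $f''$ and $f'''$ are bounded on $I_\alpha$.

\section{Differentiability of the control-to-state operator}

In this section and the next, $\alpha\in(0,1]$ is fixed. We first record two explicit solution formulas.

\step{The heat equation}
For $g\in L^2(Q)$ and $y_0\in V$, the problem $\tau\dt y+Ay=g$, $y(0)=y_0$, has a unique solution in $\CY$ (see, e.g., \cite[Thm.~3.6]{Brezis}). It satisfies
\begin{equation}\label{heat}
y(t)=e^{-tA/\tau}y_0+\frac1\tau\int_0^te^{-(t-s)A/\tau}g(s)\,ds,\qquad\|y\|_\CY\le C\big(\|y_0\|_V+\|g\|_{L^2(Q)}\big).
\end{equation}

\step{The wave equation}
For $y\in L^2(Q)$, define
\begin{equation}\label{defK}
(Ky)(t):=\frac1\alpha\int_0^t\cos\big((t-s)B\big)\,y(s)\,ds,\qquad B:=(A/\alpha)^{1/2}.
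\end{equation}
The operators $\cos(tB)$ are diagonal in the eigenbasis, with entries in $[-1,1]$. They are therefore self-adjoint on $H$, and they form a strongly continuous family of contractions on $X=H$ and on $X=W$. Hence $K$ maps $L^2(0,T;X)$ into $C^0([0,T];X)$, and
\begin{equation}\label{Kbound}
\|(Ky)(t)\|_X\le\frac1\alpha\int_0^t\|y(s)\|_X\,ds.
\end{equation}
Since convolutions commute with $1*$, we also have
\begin{equation}\label{commute}
Ky=1*K\dt y\qquad\text{if }y\in H^1(0,T;H)\text{ and }y(0)=0.
\end{equation}

Now consider
\begin{equation}\label{wave}
\alpha\dtt p+Ap=y,\qquad p(0)=\dt p(0)=0.
\end{equation}
On each eigenfunction this is a scalar linear ODE, and variation of constants gives
\begin{equation}\label{wavesol}
p=1*Ky.
\end{equation}
So \eqref{wavesol} holds for every weak solution, that is, every solution in $H^2(0,T;V^*)\cap L^2(0,T;V)$ with $A$ read as a map $V\to V^*$. Conversely, let $y\in\CY$ and define $p$ by \eqref{wavesol}. Then $p\in C^1([0,T];W)$ by \eqref{Kbound}, and the scalar equations give $\alpha\dt p=1*(y-Ap)$. Thus $p$ belongs to $\CP$ and solves \eqref{wave}, with
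\begin{equation}\label{Pbound}
\|1*Ky\|_\CP\le C\|y\|_\CY.
\end{equation}

\medskip
The following lemma carries the whole proof. For $a\in L^\infty(Q)$, put
\[
L_ay:=\tau\dt y+Ay+ay+Ky.
\]

\begin{lemma}\label{key}
Let $\|a\|_{L^\infty(Q)}\le M$, $g\in L^2(Q)$ and $y_0\in V$. There is exactly one $y\in\CY$ with $L_ay=g$ and $y(0)=y_0$. It satisfies
\[
\|y\|_\CY\le C\big(\|y_0\|_V+\|g\|_{L^2(Q)}\big),
\]
where $C$ depends only on $\Omega$, $T$, $\tau$, $\alpha$ and $M$.
\end{lemma}

\begin{proof}
Put $N:=M+T/\alpha$ and $\beta:=2N/\tau$, and equip $C^0([0,T];H)$ with the norm $|y|_\beta:=\max_te^{-\beta t}\|y(t)\|$. By \eqref{Kbound},
\begin{equation}\label{pert}
\|(ay+Ky)(t)\|\le Ne^{\beta t}|y|_\beta\quad\text{for a.e. }t.
\end{equation}
Let $\Phi y\in\CY$ solve the heat equation with initial value $y_0$ and source $g-ay-Ky$. The desired solutions are precisely the fixed points of $\Phi$. As $e^{-tA/\tau}$ is a contraction on $H$, \eqref{heat} and \eqref{pert} give
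\[
|\Phi y_1-\Phi y_2|_\beta\le\frac N{\tau\beta}\,|y_1-y_2|_\beta=\frac12|y_1-y_2|_\beta.
\]
Hence there is a unique fixed point $y$, and $|y|_\beta\le2|\Phi0|_\beta\le C(\|y_0\|_V+\|g\|_{L^2(Q)})$. Inserting this in \eqref{pert} and applying the estimate in \eqref{heat} yields the bound in $\CY$.
\end{proof}

Let $u\in\UR$ and $(\mu,\phi,w)=\CS^\alpha(u)$. The linearized system in the direction $h\in L^2(Q)$ is
\begin{align}
&\alpha\dtt\eta+A\eta=-\dt\psi,&&\eta(0)=\dt\eta(0)=0,\label{ls1}\\
&\tau\dt\psi+A\psi+f''(\phi)\psi=\eta+v,&&\psi(0)=0,\label{ls2}\\
&\gamma\dt v+v=h,&&v(0)=0.\label{ls3}
\end{align}
For this system and for the adjoint one, we prove uniqueness in the large class
\[
\CZ:=\big(H^2(0,T;V^*)\cap L^2(0,T;V)\big)\times\CY\times H^1(0,T;H).
\]

\begin{theorem}\label{lin}
Assume {\rm(A1)--(A5)}. For $u\in\UR$ and $h\in L^2(Q)$, the system \eqref{ls1}--\eqref{ls3} has a unique solution $(\eta_h,\psi_h,v_h)\in\CZ$. Moreover,
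\begin{equation}\label{linbound}
\|\eta_h\|_\CP+\|\psi_h\|_{\CY^1}+\|v_h\|_{H^1(0,T;H)}\le C\|h\|_{L^2(Q)}.
\end{equation}
\end{theorem}

\begin{proof}
Put $a:=f''(\phi)$, which is bounded by \eqref{separ}. The solution of \eqref{ls3} is $v(t)=\gamma^{-1}\int_0^te^{-(t-s)/\gamma}h(s)\,ds$, and it obeys the stated bound. By \eqref{wavesol} and \eqref{commute}, any solution in $\CZ$ satisfies
\begin{equation}\label{reduced}
\eta=-K\psi,\qquad L_a\psi=v,\qquad\psi(0)=0.
\end{equation}
By Lemma~\ref{key}, exactly one pair $(\eta,\psi)$ with $\psi\in\CY$ satisfies \eqref{reduced}, and $\|\psi\|_\CY\le C\|h\|_{L^2(Q)}$.

This $\psi$ solves the heat equation with source $g:=v-a\psi-K\psi$. We have $g(0)=0$ and
\[
\dt g=\dt v-a\,\dt\psi-f'''(\phi)\,\dt\phi\,\psi-K\dt\psi.
\]
Since $\|\dt\phi\,\psi\|_{L^2(Q)}\le C\|\dt\phi\|_{L^2(0,T;V)}\|\psi\|_{C^0([0,T];V)}$, it follows that $\|\dt g\|_{L^2(Q)}\le C\|h\|_{L^2(Q)}$. As $g=1*\dt g$, the convolution formula \eqref{heat} shows that $\dt\psi$ is the solution of the heat equation with source $\dt g$ and initial value $0$. Thus $\|\dt\psi\|_\CY\le C\|h\|_{L^2(Q)}$. Finally, \eqref{Pbound} applies to $\eta=-1*K\dt\psi$, which therefore solves \eqref{ls1} and obeys \eqref{linbound}.
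\end{proof}

\begin{theorem}\label{frechet}
Assume {\rm(A1)--(A5)}, and let $\mathcal X:=\CY\times\CY\times H^1(0,T;H)$. Whenever $u$ and $u+h$ belong to $\UR$,
\begin{align}
\|\CS^\alpha(u+h)-\CS^\alpha(u)\|_{\mathcal X}&\le C\|h\|_{L^2(Q)},\label{lip}\\
\|\CS^\alpha(u+h)-\CS^\alpha(u)-(\eta_h,\psi_h,v_h)\|_{\mathcal X}&\le C\|h\|_{L^2(Q)}^2.\label{rem}
\end{align}
In particular, $\CS^\alpha:\UR\subset L^\infty(Q)\to\mathcal X$ is Fr\'echet differentiable, and $D\CS^\alpha(u)[h]=(\eta_h,\psi_h,v_h)$.
\end{theorem}

\begin{proof}
Let $d:=\CS_2^\alpha(u+h)-\phi$, and subtract the two state systems. The increment of $w$ is $v_h$, and that of $\mu$ is $-Kd$ by \eqref{wavesol} and \eqref{commute}. Hence
\begin{equation}\label{diff}
L_{a_h}d=v_h,\qquad d(0)=0,\qquad\text{where }a_h:=\int_0^1f''(\phi+sd)\,ds.
\end{equation}
With $a=f''(\phi)$, property \eqref{separ} gives $|a_h|\le C$ and $|a-a_h|\le C|d|$. By \eqref{reduced} and \eqref{diff}, the remainder $z:=d-\psi_h$ satisfies
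\[
L_az=(a-a_h)d,\qquad z(0)=0.
\]
Two applications of Lemma~\ref{key} now yield
\[
\|d\|_\CY\le C\|h\|_{L^2(Q)},\qquad\|z\|_\CY\le C\|d\|_{L^4(Q)}^2\le C\|d\|_\CY^2\le C\|h\|_{L^2(Q)}^2.
\]
The triples in \eqref{lip} and \eqref{rem} are $(-Kd,d,v_h)$ and $(-Kz,z,0)$. Both estimates follow, because \eqref{Kbound} and \eqref{commute} give $\|Ky\|_\CY\le C\|y\|_\CY$ when $y(0)=0$.
\end{proof}

\begin{remark}
The norms in \eqref{linbound} and the norm of $\mathcal X$ dominate those in \cite[Thms.~3.1, 3.2]{CS}, so these two theorems are contained in the above. Gaining regularity by differentiating the heat equation in time is a standard step, used also in \cite[proof of Thm.~3.1]{CRS1}.
\end{remark}

\section{The control problem}

We add the hypotheses of \cite{CS} on the cost and the constraints.
\begin{description}
\item[(A6)] $b_1,b_2,\kappa\ge0$ and $b_3>0$.
\item[(A7)] $\phi_Q\in L^2(Q)$, $\phi_\Omega\in V$, and $\underline u,\overline u\in L^\infty(Q)$ with $\underline u\le\overline u$ a.e.
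\item[(A8)] $G:L^2(Q)\to[0,+\infty)$ is convex and continuous.
\end{description}

\subsection{Existence of minimizers}

\begin{theorem}\label{exist}
Under {\rm(A1)--(A8)}, problem {\rm(CP$_\alpha$)} has a solution.
\end{theorem}

\begin{proof}
Take a minimizing sequence $u_n=u+h_n$ that converges weakly star in $L^\infty(Q)$ to some $u\in\Uad$. The differences $d_n:=\CS^\alpha_2(u_n)-\CS^\alpha_2(u)$ are bounded in $\CY$ by \eqref{lip}. Along a subsequence, $d_n\to d$ weakly in $\CY$ and strongly in $L^2(Q)$, while $a_{h_n}\to\tilde a$ weakly star in $L^\infty(Q)$. Since $v_{h_n}\to0$ weakly in $L^2(Q)$, \eqref{diff} gives $L_{\tilde a}d=0$ and $d(0)=0$. So $d=0$ by Lemma~\ref{key}. The functional $\CJ$ is convex and continuous on $\CY\times L^2(Q)$, hence weakly lower semicontinuous, and $u$ is optimal.
\end{proof}

\subsection{First-order necessary conditions}

The adjoint system associated with $u\in\UR$ and $\phi=\CS_2^\alpha(u)$ is
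\begin{align}
&\alpha\dtt p+Ap=q,&&p(T)=\dt p(T)=0,\label{as1}\\
&-\dt(p+\tau q)+Aq+f''(\phi)q=b_1(\phi-\phi_Q),&&\tau q(T)=b_2(\phi(T)-\phi_\Omega),\label{as2}\\
&-\gamma\dt r+r=q,&&r(T)=0.\label{as3}
\end{align}

\begin{theorem}\label{adj}
Assume {\rm(A1)--(A8)}. For $u\in\UR$, the system \eqref{as1}--\eqref{as3} has a unique solution $(p,q,r)\in\CZ$. Moreover,
\[
\|p\|_\CP+\|q\|_\CY+\|r\|_{\CY^1}\le C.
\]
\end{theorem}

\begin{proof}
Reverse time and put $a:=f''(\phi)$. In view of \eqref{wave}--\eqref{Pbound}, the equations \eqref{as1}--\eqref{as2} are equivalent to
\begin{equation}\label{adjred}
\check p=1*K\check q,\qquad L_{\check a}\check q=b_1(\check\phi-\check\phi_Q),\qquad\check q(0)=\frac{b_2}\tau(\phi(T)-\phi_\Omega).
\end{equation}
The source and the initial value are bounded in $L^2(Q)$ and $V$ by \eqref{bound} and (A7). Lemma~\ref{key} therefore gives the assertion for $q$, and \eqref{Pbound} gives it for $p$. Finally, $r(t)=\gamma^{-1}\int_t^Te^{-(s-t)/\gamma}q(s)\,ds$ is bounded in $\CY$, and so is $\dt r=(r-q)/\gamma$.
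\end{proof}

A control $u^*\in\Uad$ is called \emph{locally optimal} if it minimizes $u\mapsto\CJ(\CS_2^\alpha(u),u)$ on the intersection of $\Uad$ with some $L^\infty(Q)$-ball around $u^*$. This includes local minimizers in the sense of any $L^s(Q)$, $1\le s\le\infty$. We can now prove the optimality conditions of \cite[Thm.~4.5]{CS}.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A8)} and $\alpha\in(0,1]$. Let $u^*\in\Uad$ be locally optimal for {\rm(CP$_\alpha$)}, with adjoint state $(p,q,r)$. Then there is $\lambda\in\partial G(u^*)\subset L^2(Q)$ such that
\begin{equation}\label{VI}
\iint_Q(r+b_3u^*+\kappa\lambda)(u-u^*)\ge0\qquad\text{for all }u\in\Uad.
\end{equation}
\end{theorem}

\begin{proof}
Fix $u\in\Uad$. Put $h:=u-u^*$, $\phi:=\CS_2^\alpha(u^*)$ and $a:=f''(\phi)$, and let $(\eta,\psi,v)$ solve the system linearized at $u^*$ in the direction $h$.

\step{Duality}
The first formula in \eqref{adjred} says that
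\[
-\dt p(s)=\frac1\alpha\int_s^T\cos\big((t-s)B\big)\,q(t)\,dt.
\]
By Fubini's theorem and the self-adjointness of the cosines, $\iint_Qq\,K\psi=-\iint_Q\psi\,\dt p$. We integrate by parts, using first \eqref{ls3} and \eqref{as3}, then \eqref{reduced} and \eqref{as2}:
\begin{align*}
\iint_Qrh&=\iint_Qqv=\iint_Qq\,L_a\psi\\
&=\tau\big(q(T),\psi(T)\big)+\iint_Q\big(-\tau\dt q+Aq+aq-\dt p\big)\psi\\
&=b_2\big(\phi(T)-\phi_\Omega,\psi(T)\big)+b_1\iint_Q(\phi-\phi_Q)\psi.
\end{align*}
By Theorem~\ref{frechet} and the chain rule, the last line is the derivative of the two tracking terms in \eqref{cost} at $u^*$ in the direction $h$.

\step{Convexity}
For small $s>0$, the control $u^*+sh$ is admissible and costs at least as much as $u^*$. Also, $G(u^*+sh)-G(u^*)\le s(G(u)-G(u^*))$. Dividing the difference of the costs by $s$ and letting $s\searrow0$, we find
\[
\iint_Q(r+b_3u^*)(u-u^*)+\kappa\big(G(u)-G(u^*)\big)\ge0.
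\]
Thus $u^*$ minimizes the continuous convex functional $u\mapsto\iint_Q(r+b_3u^*)u+\kappa G(u)$ over the closed convex set $\Uad\subset L^2(Q)$. A continuous convex functional is everywhere subdifferentiable, and the subdifferential of its sum with a proper, convex, lower semicontinuous functional is the sum of the subdifferentials \cite[Ch.~I, Props.~5.2, 5.6]{ET}. Consequently,
\[
0\in r+b_3u^*+\kappa\,\partial G(u^*)+N_{\Uad}(u^*),
\]
where $N_{\Uad}$ is the normal cone. This is \eqref{VI}.
\end{proof}

\subsection{Sparsity}

The sparsity result \cite[Thm.~4.6]{CS} follows by the usual argument; compare \cite{CST}.

\begin{corollary}
In Theorem~\ref{main}, let $G=\|\cdot\|_{L^1(Q)}$ and $\kappa>0$, and let $\underline u<0<\overline u$ be constants. Then, almost everywhere in $Q$,
\[
u^*=\max\big\{\underline u,\min\{\overline u,-(r+\kappa\lambda)/b_3\}\big\},\qquad\text{and}\qquad u^*=0\iff|r|\le\kappa.
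\]
\end{corollary}

\begin{proof}
By \eqref{VI}, $u^*$ is the $L^2(Q)$-projection of $-(r+\kappa\lambda)/b_3$ onto $\Uad$, which is the stated formula. Where $u^*=0$, it gives $|r|=\kappa|\lambda|\le\kappa$. Where $u^*>0$, we have $\lambda=1$ and hence $r<-\kappa$. Where $u^*<0$, we have $\lambda=-1$ and hence $r>\kappa$.
\end{proof}

\section{Asymptotics for vanishing relaxation}

Throughout this section, let $\alpha_n\searrow0$ in $(0,1]$, and let $u_n\in\Uad$ converge weakly star in $L^\infty(Q)$ to $u^0$. We follow the compactness argument of \cite{CSstate,CS} and add one observation: a separated uniform limit forces the whole sequence to be separated. Both ingredients of this observation also appear in \cite{CRS2}, which studies the corresponding limit of states and adjoint states for the tumor growth model, so we claim no priority for it.

One uniqueness lemma serves for both limit systems.

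\begin{lemma}\label{uniq}
Let $a\ge-M$ be measurable on $Q$, with $M\ge0$. Let $p,y\in L^2(0,T;W)$ satisfy $p+\tau y\in H^1(0,T;H)$ and
\[
Ap=y,\qquad\dt(p+\tau y)+Ay+ay=0,\qquad(p+\tau y)(0)=0.
\]
Then $p=y=0$.
\end{lemma}

\begin{proof}
The function $p=(1+\tau A)^{-1}(p+\tau y)$ belongs to $H^1(0,T;W)$ and vanishes at $t=0$. Hence $y=Ap\in\CY$ and $y(0)=0$. Testing by $y$ gives $\frac12\frac d{dt}(\|\nabla p\|^2+\tau\|y\|^2)\le M\|y\|^2$. So $y=0$ by Gronwall's lemma, and then $\dt p=0$.
\end{proof}

\subsection{Convergence of the states}

The limit system is \eqref{ss1}--\eqref{ss5} with $\alpha=0$ and without initial conditions for $\mu$. By a solution we mean a triple in $L^2(0,T;W)\times\CY\times H^1(0,T;H)$ with $r_-<\phi<r_+$ a.e. The condition $\mu(0)=\mu_0$ listed in \cite[Thm.~5.1]{CS} has to be omitted, because the limit equations imply $(1+\tau A)\mu=A\phi+f'(\phi)-w$ and thus already determine $\mu(0)$.

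\begin{theorem}\label{convstate}
Assume {\rm(A1)--(A5)}. The limit system with control $u^0$ has a unique solution $\CS^0(u^0):=(\mu^0,\phi^0,w^0)$. The states $(\mu_n,\phi_n,w_n):=\CS^{\alpha_n}(u_n)$ satisfy, in the weak star sense,
\begin{align*}
&\mu_n\to\mu^0\ \text{ in }L^\infty(0,T;V),\qquad\alpha_n\mu_n\to0\ \text{ in }W^{2,\infty}(0,T;V^*),\\
&\phi_n\to\phi^0\ \text{ in }W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W),\\
&(w_n,\dt w_n)\to(w^0,\dt w^0)\ \text{ in }L^\infty(Q)^2.
\end{align*}
Moreover, $\alpha_n\mu_n\to0$ strongly in $W^{1,\infty}(0,T;H)$, and $\phi_n\to\phi^0$ strongly in $C^0([0,T];V)\cap C^0(\overline Q)$. All $\phi_n$ take their values in one compact subinterval of $(r_-,r_+)$, so that
\begin{equation}\label{fconv}
f'(\phi_n)\to f'(\phi^0)\quad\text{and}\quad f''(\phi_n)\to f''(\phi^0)\quad\text{uniformly on }\overline Q.
\end{equation}
\end{theorem}

\begin{proof}
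Given two solutions $(\mu,\phi,w)$ and $(\tilde\mu,\tilde\phi,\tilde w)$, we have $w=\tilde w$. Lemma~\ref{uniq} applies to $y=\tilde\phi-\phi$, $p=1*(\mu-\tilde\mu)$ and $a=\int_0^1f''(\phi+sy)\,ds$, which is bounded below by (A2). This proves uniqueness.

By \eqref{bound}, \eqref{ss3} and the Aubin--Lions--Simon lemma \cite[Sect.~8, Cor.~4]{Simon}, a subsequence of the states converges to some $(\mu^0,\phi^0,w^0)$ in the weak and strong senses listed. By Fatou's lemma, (A3) and the bound on $f_1'(\phi_n)$, the set where $\phi^0\in\{r_-,r_+\}$ is null. Hence $f'(\phi_n)\to f'(\phi^0)$ almost everywhere and, by boundedness, weakly in $L^2(Q)$. We can thus pass to the limit in the state system, with \eqref{ss1} in weak form. Since $A\mu^0=-\dt\phi^0\in L^\infty(0,T;H)$, we get $\mu^0\in L^\infty(0,T;W)$. So the limit is a solution, and by uniqueness the whole sequence converges.

As $\mu^0+w^0\in L^\infty(Q)$, Lemma~\ref{sep} places $\phi^0(\overline Q)$ in a compact subinterval of $(r_-,r_+)$. By uniform convergence, a slightly larger one contains $\phi_n(\overline Q)$ for all large $n$. The finitely many remaining indices are covered by \eqref{separ}.
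\end{proof}

\subsection{Convergence of minimizers}

Let (CP$_0$) denote the control problem for the limit system. The next statement and its proof are those of \cite[Thm.~5.2]{CS}.

\begin{corollary}
Assume {\rm(A1)--(A8)}. If each $u_n$ is a global minimizer for {\rm(CP$_{\alpha_n}$)}, then $u^0$ is a global minimizer for {\rm(CP$_0$)}.
\end{corollary}

\begin{proof}
Let $u\in\Uad$. Apply Theorem~\ref{convstate} to $(u_n)$ and to the constant sequence $u$. Weak lower semicontinuity gives
\[
\CJ(\phi^0,u^0)\le\liminf_{n\to\infty}\CJ(\phi_n,u_n)\le\lim_{n\to\infty}\CJ(\CS_2^{\alpha_n}(u),u)=\CJ(\CS_2^0(u),u).\qedhere
\]
\end{proof}

\subsection{Convergence of the adjoint states}

The constant in Lemma~\ref{key} depends on $\alpha$, so here we do need an energy estimate. It merges the first and third estimates in the proof of \cite[Thm.~4.3]{CS}. The regularity already obtained justifies it without approximation.

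\begin{lemma}\label{unif}
In the situation of Lemma~\ref{key}, let $p:=1*Ky$. Then
\begin{align*}
&\|y\|_{L^\infty(0,T;V)\cap L^2(0,T;W)}+\|p+\tau y\|_{H^1(0,T;H)}+\|p\|_{L^\infty(0,T;W)}\\
&\quad+\alpha^{1/2}\|p\|_{W^{1,\infty}(0,T;V)}+\alpha\|p\|_{W^{2,\infty}(0,T;H)}\le C_2\big(\|y_0\|_V+\|g\|_{L^2(Q)}\big),
\end{align*}
where $C_2$ depends only on $\Omega$, $T$, $\tau$ and $M$, and not on $\alpha\in(0,1]$.
\end{lemma}

\begin{proof}
Let $E:=\tau\|y\|_V^2+\alpha\|\dt p\|_V^2+\|\nabla p\|^2+\|Ap\|^2$, so that $E(0)=\tau\|y_0\|_V^2$. Since $p\in\CP$ solves \eqref{wave}, we have $\dt p\in\CY$ and
\[
\big(Ky,(1+A)y\big)=\big((1+A)\dt p,\ \alpha\dtt p+Ap\big).
\]
Testing $L_ay=g$ by $(1+A)y$ therefore gives
\[
\frac12E'+\|y\|_W^2=\big(g+(1-a)y,(1+A)y\big)\le\frac12\|y\|_W^2+\|g\|^2+(1+M)^2\|y\|^2.
\]
Gronwall's lemma bounds $E$ in $L^\infty(0,T)$ and $y$ in $L^2(0,T;W)$. The identity $\dt(p+\tau y)=g-Ay-ay$ then bounds $p+\tau y$ in $H^1(0,T;H)$, and hence $p$ in $L^\infty(0,T;H)$. Together with the bound on $E$ and the equation $\alpha\dtt p=y-Ap$, this controls the remaining terms.
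\end{proof}

\begin{theorem}\label{convadj}
Assume {\rm(A1)--(A8)}, and let $(p_n,q_n,r_n)$ be the adjoint state for $\alpha_n$ and $u_n$. Then, in the weak star sense,
\begin{align*}
&p_n\to p\ \text{ in }L^\infty(0,T;W),\qquad\alpha_np_n\to0\ \text{ in }W^{2,\infty}(0,T;H),\\
&q_n\to q\ \text{ in }L^\infty(0,T;V)\cap L^2(0,T;W),\qquad p_n+\tau q_n\to p+\tau q\ \text{ in }\CY,\\
&r_n\to r\ \text{ in }W^{1,\infty}(0,T;V)\cap H^1(0,T;W).
\end{align*}
Moreover, $\alpha_np_n\to0$ strongly in $W^{1,\infty}(0,T;V)$, and $p_n+\tau q_n\to p+\tau q$ strongly in $C^0([0,T];H)\cap L^2(0,T;V)$. The limit is the unique solution with this regularity of
\begin{align*}
&Ap=q,\qquad-\dt(p+\tau q)+Aq+f''(\phi^0)q=b_1(\phi^0-\phi_Q),\qquad-\gamma\dt r+r=q,\\
&(p+\tau q)(T)=b_2(\phi^0(T)-\phi_\Omega),\qquad r(T)=0.
\end{align*}
\end{theorem}

\begin{proof}
By \eqref{fconv} and \eqref{bound}, the coefficient and the data in \eqref{adjred} are bounded independently of $n$. Lemma~\ref{unif}, the formula for $r_n$ in the proof of Theorem~\ref{adj}, and the Aubin--Lions--Simon lemma give all the stated convergences along a subsequence. Using \eqref{fconv}, we pass to the limit in the three differential equations \eqref{as1}--\eqref{as3} and in the conditions
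\[
(p_n+\tau q_n)(T)=b_2(\phi_n(T)-\phi_\Omega),\qquad r_n(T)=0.
\]
After time reversal, Lemma~\ref{uniq} shows that the limit system determines $(p,q)$, and hence $r$. So the whole sequence converges.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} S. Aizicovici, V. Barbu, Existence and asymptotic results for a system of integro-partial differential equations, \emph{NoDEA Nonlinear Differential Equations Appl.} {\bf 3} (1996), 1--18.

\bibitem{Brezis} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, Amsterdam, 1973.

\bibitem{CRS1} P. Colli, E. Rocca, J. Sprekels, Optimal control of a tumor growth model with hyperbolic relaxation of the chemical potential, arXiv:2603.14960 (2026).

\bibitem{CRS2} P. Colli, E. Rocca, J. Sprekels, Asymptotic analysis of an optimal control problem for a phase field tumor growth model with hyperbolic relaxation of the chemical potential, arXiv:2610.04380 (2026).

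\bibitem{CSstate} P. Colli, J. Sprekels, Hyperbolic relaxation of the chemical potential in the viscous Cahn--Hilliard equation, arXiv:2408.16332 (2024).

\bibitem{CS} P. Colli, J. Sprekels, On the optimal control of viscous Cahn--Hilliard systems with hyperbolic relaxation of the chemical potential, arXiv:2503.15444 (2025).

\bibitem{CST} P. Colli, J. Sprekels, F. Tr\"oltzsch, Optimality conditions for sparse optimal control of viscous Cahn--Hilliard systems with logarithmic potential, arXiv:2402.18506 (2024).

\bibitem{ET} I. Ekeland, R. Temam, \emph{Convex Analysis and Variational Problems}, North-Holland, Amsterdam, 1976.

\bibitem{GGP} C. Giorgi, M. Grasselli, V. Pata, Well-posedness and longtime behavior of the phase-field model with memory in a history space setting, \emph{Quart. Appl. Math.} {\bf 59} (2001), 701--736.

\bibitem{Pruss} J. Pr\"uss, \emph{Evolutionary Integral Equations and Applications}, Birkh\"auser, Basel, 1993.

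\bibitem{Simon} J. Simon, Compact sets in the space $L^p(0,T;B)$, \emph{Ann. Mat. Pura Appl. (4)} {\bf 146} (1987), 65--96.

\bibitem{Tr} F. Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations: Theory, Methods and Applications}, American Mathematical Society, Providence, 2010.

\end{thebibliography}
\end{document}
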